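# Learning a Bounded-Weight Neuron with Adversarial Label Noise: A Dichotomy for Piecewise Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Kane, Manurangsi and Ren ruled out constant-factor improper learning of a neuron with a convergent activation, under squared loss and with polynomially large weights. They asked which activations are hard, and for which factors. We characterize the hard activations when weights and preactivations are bounded by a constant and the activation is nonconstant, continuous and piecewise $C^\infty$. Monotonicity is not assumed. If at every point the first nonzero derivatives from the left and from the right exist and have the same order, there is a polynomial-time, distribution-free, constant-factor learner. Otherwise every constant factor is hard, in the Statistical Query model and under their assumption on refuting XOR formulas. For $C^\infty$ activations on the easy side, every factor above 1 is achievable, and so is the factor 1 when labels lie in a fixed interval. In particular, their hardness result extends to arbitrarily slowly growing weights for all continuous convergent activations, but fails at constant weight for Swish and Mish.

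## 1 INTRODUCTION

### 1.1 Background

A neuron with activation $f$ is a function $\mathbf x\mapsto f(\langle\mathbf w,\mathbf x\rangle)$. In distribution-free agnostic learning, we receive samples from an arbitrary distribution $D$. We seek an efficiently computable hypothesis $h$, not necessarily a neuron, whose loss $\mathcal L_2(h)=\mathbf E_D[(h(\mathbf x)-y)^2]$ is close to that of the best neuron.

Diakonikolas et al. (2022), building on Daniely (2016), showed that no constant approximation factor is efficiently achievable if $f$ is *convergent*, meaning nonconstant with a finite limit at $+\infty$ or $-\infty$. Their Statistical Query (SQ) lower bound allows $\ell_1$-weight $O(n)$ in dimension $n$, and their reduction allows weight $\mathrm{poly}(n)$. They close by asking for a characterization of the hard activations and of the hard approximation factors.

A neuron can feel a limit at infinity only if its preactivation is large. To see how far their result can be improved, we therefore hold the weight fixed. Throughout, $W>0$ and $I=[-W,W]$.

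**Definition 1.1** (Bounded-Weight Learner)**.** Let $D$ be supported on $[-1,1]^n\times[-R,R]$, with $R\ge1$. Call $\mathbf w$ *admissible* if $\|\mathbf w\|_\infty\le W$ and $\langle\mathbf w,\mathbf x\rangle\in I$ almost surely. Let $\mathrm{OPT}$ be the least loss of a neuron with admissible weights. An *$\alpha$-approximate learner* is given $R$, $\epsilon$ and access to $D$. With probability at least $9/10$, it outputs $h$ with $\mathcal L_2(h)\le\alpha\cdot\mathrm{OPT}+\epsilon$.

We write $\mathrm{OPT}_1$ for the least loss over $\|\mathbf w\|_1\le W$. These vectors are admissible, so $\mathrm{OPT}\le\mathrm{OPT}_1$.

Two kinds of distribution-free algorithm are known. The first gives a constant factor when $f$ is increasing with slope bounded above and away from zero (Frei et al., 2020; Gollakota et al., 2023). This excludes critical points and turning points.

The second approximates $f$ uniformly by a polynomial (Shalev-Shwartz et al., 2011; Goel et al., 2017). The degree then grows with $1/\epsilon$. Kernels remove the resulting cost in $n$ when weights and examples have bounded Euclidean norm. In the setting of Definition 1.1, however, the method takes time $n^{O(\log(1/\epsilon))}$ for analytic $f$, and $n^{\mathrm{poly}(1/\epsilon)}$ when $f$ has a corner.

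For the non-monotone GELU and Swish, Wang et al. (2023) obtain a constant factor under assumptions on the marginal. These results leave the following question:

*Which activations remain hard to approximate when the weight is a constant?*

We answer it for all continuous piecewise smooth activations.

### 1.2 Our Results

The answer depends only on the local behavior of $f$.

**Definition 1.2** (Balanced Activation Functions)**.** A function $f:I\to\mathbb R$ is *piecewise smooth* if it is continuous and $I$ splits into finitely many closed intervals, on each of which $f$ is $C^\infty$ up to the endpoints. Its *right order* at $a<W$ is the least $r\ge1$ for which the $r$-th right derivative at $a$ is nonzero, or $\infty$ if there is none. The *left order* at $a>-W$ is defined likewise. We call $f$ *balanced* if all these orders are finite and the two orders agree at every interior point.

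**Theorem 1.3** (Dichotomy)**.** *Fix $W$ and a nonconstant piecewise smooth $f:I\to\mathbb R$.*

*(a) If $f$ is balanced, then for some constant $\alpha=\alpha(f,W)$ there is an $\alpha$-approximate learner running in time $\mathrm{poly}(n,R,1/\epsilon)$. It can be implemented with statistical queries of inverse polynomial tolerance.*

*(b) If $f$ is not balanced, let $\alpha\ge1$ be any constant. No $\alpha$-approximate SQ learner has query count and inverse tolerance $\mathrm{poly}(n,1/\epsilon)$, even if it only competes with $\mathrm{OPT}_1$. Under Assumption 5.1, no $\alpha$-approximate learner runs in time $\mathrm{poly}(n,1/\epsilon)$. Both claims hold for labels in $f(I)$.*

For example, a nonconstant continuous piecewise linear activation is easy exactly when none of its pieces is horizontal, however often it changes direction. The activations $|u|$ and $u|u|$ are easy. The activation equal to $u^3$ for $u<0$ and to $u$ for $u\ge0$ is hard, and so is $ue^{-1/u^2}$. These last two are strictly increasing and not convergent. Their hardness persists if the weight bound is removed.

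**The Approximation Factor.** For smooth activations we also determine which factors are achievable. A $C^\infty$ function is balanced if and only if there is no point where all its derivatives vanish. Every nonconstant analytic function qualifies.

**Theorem 1.4.** *Fix $W$ and a balanced $f\in C^\infty(I)$.*

*(a) For every constant $\alpha>1$, there is an $\alpha$-approximate learner running in time $\mathrm{poly}(n,R,1/\epsilon)$.*

*(b) For every constant $R$, there is a $1$-approximate learner running in time $\mathrm{poly}(n,1/\epsilon)$.*

*(c) A $1$-approximate SQ learner with query count and inverse tolerance $\mathrm{poly}(n,R,1/\epsilon)$ exists if and only if $f$ is a polynomial on $I$.*

In both theorems, the exponents of the running times depend on the quantities held fixed.

**Convergent Activations.** The constant bound on $W$ cannot be relaxed at all.

**Theorem 1.5.** *Let $f:\mathbb R\to\mathbb R$ be continuous and convergent, and let $W(n)\to\infty$. Then both lower bounds of Theorem 1.3(b) hold with weight bound $W(n)$, for labels taking two fixed values.*

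This determines the weight needed for hardness of each activation listed by Diakonikolas et al. (2022).

| Activation | $W$ and $R$ constant | $W(n)\to\infty$ |
|---|---|---|
| Logistic/Sigmoid, Tanh, Swish, Mish | factor 1 | no constant factor |
| ELU | a constant factor | no constant factor |
| ReLU | no constant factor | no constant factor |

**Techniques.** Our learner uses polynomials whose degree does not depend on $\epsilon$. They bound the loss from below, and they need to be accurate only near the few points where $f$ takes a given value. The lower bounds use the truncated parity reduction of Daniely (2016) and Diakonikolas et al. (2022). Gollakota et al. (2023) previously adapted that hardness result to show that some dependence on the weight is necessary in their guarantees. We isolate a local property of $f$ that suffices for the reduction, and prove that it holds whenever our learner does not apply.

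## 2 PRELIMINARY

**Notation.** For a polynomial $q$, let $\|q\|_1$ be the $\ell_1$-norm of its coefficient vector. On univariate polynomials of a fixed degree, this norm is equivalent to $\sup_I|q|$. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. Implicit constants may depend on $f$, $W$ and other fixed parameters, but never on individual labels or on points of $I$. A *breakpoint* is an interior point where two pieces of $f$ meet. Algorithms may evaluate $f$ and use hard-wired constants, and arithmetic has unit cost.

**Polynomial Approximation.** We use the remainder formula for Hermite interpolation.

**Fact 2.1.** *Let $g\in C^\infty(I)$, and let $\xi_1,\dots,\xi_j\in I$, with repetitions allowed. Some polynomial $p$ of degree less than $j$ satisfies, for all $u\in I$,*
$$|g(u)-p(u)|\le\frac{\|g^{(j)}\|_\infty}{j!}\prod_{i=1}^j|u-\xi_i|.$$

The next lemma supplies the interpolation nodes. It is a form of the classical sublevel set estimate (see Carbery et al., 1999), and is proved in the supplementary material.

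**Lemma 2.2.** *If $f$ is balanced, there are $N\in\mathbb N$ and $c_0>0$ with the following property. For every $t\in\mathbb R$ there are $\xi_1,\dots,\xi_N\in I$, called the nodes of $t$, such that*
$$|f(u)-t|\ge c_0\prod_{i=1}^N|u-\xi_i|\qquad\text{for all }u\in I.$$

## 3 EFFICIENT LEARNERS

### 3.1 Certificates and Proof Overview

**Definition 3.1.** A polynomial $q$ is a *minorant for $y$* if $q(u)\le(f(u)-y)^2$ on $I$. We say that $f$ has *$(\alpha,k,B)$-certificates* if the following holds for all $y,y'\in[-R,R]$ and $\lambda\in(0,1)$. There are minorants $q$ for $y$ and $q'$ for $y'$, of degree at most $k$ and with $\|q\|_1,\|q'\|_1\le B$, that satisfy the polynomial identity
$$(1-\lambda)q+\lambda q'=\lambda(1-\lambda)(y-y')^2/\alpha.\tag{1}$$

**Proof Overview.** Theorem 1.3(a) is proved in three steps.

- **From certificates to a learner.** We replace the powers of $\langle\mathbf w,\mathbf x\rangle$ by independent polynomials in $\mathbf x$. Minorants then define a convex loss. Certificates show that this loss cannot be small for two distant labels at once, which lets us extract a prediction.
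- **Separating labels near a breakpoint.** When the left and right orders agree, a suitably scaled linear or quadratic polynomial gives a local certificate.
- **From local to global.** We glue the local constructions into a smooth function and interpolate it at the nodes of both labels.

### 3.2 Step I: From Certificates to a Learner

The relaxation below is in the spirit of moment methods (Lasserre, 2001). The rounding is analogous to the substitution step of Vovk (1990).

**Lemma 3.2.** *Fix $\alpha$, $k$ and a Lipschitz $f:I\to\mathbb R$. If $f$ has $(\alpha,k,B)$-certificates, there is an $\alpha$-approximate learner running in time $\mathrm{poly}(n,B,R,1/\epsilon)$. It has an SQ implementation with inverse polynomial tolerance.*

*Proof.* Let $\zeta\in(0,1)$ be a small constant multiple of $\min\{\epsilon,1\}$. Round the labels to a grid $Y\subset[-R,R]$ of spacing $\zeta/R$. This changes by $O(\zeta)$ the loss of every admissible neuron and of every hypothesis with values in $[-R,R]$. We may thus assume $y\in Y$.

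If $\deg q\le k$ and $\|q\|_1\le B$, the function $q-(f-y)^2$ is $O(B+R)$-Lipschitz on $I$. Choose a grid $U\subset I$ of $O((B+R)/\zeta)$ points such that any such function that is nonpositive on $U$ is at most $\zeta$ on $I$. For $\mathbf v\in\mathbb R^k$, define
$$\Lambda(y,\mathbf v)=\max\Big\{q_0+\sum_{j=1}^kq_jv_j\ :\ \|q\|_1\le B,\ \ q(u)\le(f(u)-y)^2\ \ \forall u\in U\Big\},$$
where $q(u)=\sum_{j=0}^kq_ju^j$. This is the value of a linear program. It is convex in $\mathbf v$, and nonnegative because $q=0$ is feasible. Moreover,
$$\Lambda\big(y,(u,u^2,\dots,u^k)\big)\le(f(u)-y)^2+\zeta\qquad(u\in I).\tag{2}$$

*Rounding.* Substitute $v_j$ for $u^j$ in (1) and divide by $\lambda(1-\lambda)$. This gives
$$\frac{\Lambda(y,\mathbf v)}{\lambda}+\frac{\Lambda(y',\mathbf v)}{1-\lambda}\ge\frac{(y-y')^2}{\alpha}.$$
Taking the infimum over $\lambda$ yields
$$|y-y'|\le\sqrt{\alpha\Lambda(y,\mathbf v)}+\sqrt{\alpha\Lambda(y',\mathbf v)}.$$
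Hence the intervals with centers $y\in Y$ and radii $\sqrt{\alpha\Lambda(y,\mathbf v)}$ intersect pairwise. Their largest left endpoint therefore lies in all of them. Let $\pi(\mathbf v)$ be this point, clipped to $[-R,R]$. Then
$$(\pi(\mathbf v)-y)^2\le\alpha\Lambda(y,\mathbf v)\qquad\text{for all }y\in Y,\ \mathbf v\in\mathbb R^k.\tag{3}$$

*Optimization.* Let $\Theta$ be the box of tuples $\theta=(\theta_1,\dots,\theta_k)$ with $\theta_j\in[-W^j,W^j]^{n^j}$. Put
$$\mathbf v_\theta(\mathbf x)=\big(\langle\theta_j,\mathbf x^{\otimes j}\rangle\big)_{j\le k},\qquad F(\theta)=\mathbf E\big[\Lambda(y,\mathbf v_\theta(\mathbf x))\big].$$
The function $F$ is convex. Taking $\theta_j=\mathbf w^{\otimes j}$ for admissible $\mathbf w$ and using (2) shows that $\min_\Theta F\le\mathrm{OPT}+O(\zeta)$.

Given a sample, an optimal $q$ in the linear program gives the stochastic subgradient $(q_j\mathbf x^{\otimes j})_{j\le k}$. Its entries are at most $B$ in absolute value. After $T$ steps, averaged projected subgradient descent has expected excess value at most $\mathrm{diam}(\Theta)\cdot B\sqrt{kn^k}/\sqrt T$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). By Markov's inequality, polynomially many steps find $\theta$ with $F(\theta)\le\min_\Theta F+\zeta$ with probability $9/10$. By (3), the hypothesis $h=\pi\circ\mathbf v_\theta$ has loss at most $\alpha\cdot\mathrm{OPT}+O(\zeta)$.

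For the SQ version, query each coordinate of the expected subgradient, as in Feldman et al. (2017). Coordinate errors of at most $B\tau$ add at most $B\tau$ times the $\ell_1$-diameter of $\Theta$ to the excess value. An inverse polynomial tolerance $\tau$ therefore suffices. □

### 3.3 Step II: Separating Labels Near a Breakpoint

Call $G$ a *$C$-separator of $(y,y')$ on $J$* if
$$(y-y')^2-C(f(u)-y')^2\le G(u)\le C(f(u)-y)^2\qquad(u\in J).\tag{4}$$
The function $2(f-y)^2$ is always a $2$-separator, but it need not be smooth at a breakpoint. The next lemma provides a replacement there. It is the only place where the equality of the two orders is used.

**Lemma 3.3.** *Let $a$ be a breakpoint of a balanced $f$. There are a closed neighborhood $J$ of $a$ and a constant $C$ such that every pair $y,y'\in f(I)$ has a $C$-separator on $J$ that is a polynomial $G$ with $\deg G\le2$ and $\|G\|_1\le C$.*

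*Proof.* Translate so that $a=0$ and $f(0)=0$, and let $r$ be the common order at $0$. On a small neighborhood $J$, the derivative has constant sign on each side of $0$, and $|f'(u)|\asymp|u|^{r-1}$ for $u\ne0$. Integration gives $|f(u)|\asymp|u|^r$. It also gives
$$|f(u)-f(\xi)|\asymp|u-\xi|\,(|u|+|\xi|)^{r-1}\tag{5}$$
whenever $u,\xi\in J$ and $f$ is monotone between them.

Negating $f$ and the labels if needed, assume that $f$ increases to the right of $0$. If it decreases to the left, shrink $J$ so that $f$ has equal values at its endpoints.

If $y=y'$, take $G=0$. If $G$ separates $(y,y')$, then $(y-y')^2-G$ separates $(y',y)$. We may therefore assume $\Delta=y'-y>0$. Let $t=(y+y')/2$. If $t\le\min_Jf$, then $G=\Delta^2$ is a $4$-separator. If $t\ge\max_Jf$, then $G=0$ is one. Otherwise, define a polynomial $P$ and an exponent $\gamma$ as follows.

- If $f$ increases on $J$, let $\xi$ be the root of $f=t$. Put $P(u)=u-\xi$ and $\gamma=1/r-1$.
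- If not, let $\xi_-<0<\xi_+$ be the two roots. Put $P(u)=(u-\xi_-)(u-\xi_+)$ and $\gamma=2/r-1$.

In both cases, $P$ has the sign of $f-t$ on $J$, and $-1<\gamma\le1$. Write $e=|f(u)-t|$. We claim that, for $e>0$,
$$|P(u)|\asymp e\,(e+|t|)^\gamma.\tag{6}$$
For any root $\xi$, we have $e+|t|\asymp|f(u)|+|t|\asymp(|u|+|\xi|)^r$. In the first case, (6) now follows directly from (5). In the second case, suppose $u\ge0$; the other side is symmetric. Since $|\xi_-|\asymp\xi_+\asymp t^{1/r}$, we have $u-\xi_-\asymp u+\xi_+$. Then (5) gives $|P(u)|\asymp e\,(u+\xi_+)^{2-r}$, which is (6).

For a constant $A$, define
$$H=A\Delta(\Delta+|t|)^{-\gamma}P,\qquad G=(\Delta^2+H)/2.$$
Let $\kappa=e/\Delta$. The ratio $(e+|t|)/(\Delta+|t|)$ lies between $1$ and $\kappa$, so (6) implies
$$\min\{\kappa,\kappa^{1+\gamma}\}\lesssim\frac{|H(u)|}{A\Delta^2}\lesssim\max\{\kappa,\kappa^{1+\gamma}\}\le1+\kappa^2.$$
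We can thus fix $A$, independently of the labels, so that $|H(u)|\ge\Delta^2$ whenever $e\ge\Delta/4$. With this choice, $|H(u)|\lesssim\Delta^2+e^2$ throughout $J$.

If $f(u)\le y+\Delta/4$, then $H(u)\le-\Delta^2$, so $G(u)\le0$. Otherwise both $\Delta$ and $e$ are $O(f(u)-y)$, so $G(u)\lesssim(f(u)-y)^2$. This proves the upper bound in (4). The lower bound follows in the same way from $\Delta^2-G=(\Delta^2-H)/2$, according to whether $f(u)\ge y'-\Delta/4$.

Finally, $\Delta(\Delta+|t|)^{-\gamma}\le(\Delta+|t|)^{1-\gamma}\lesssim1$, so $\|G\|_1\lesssim1$. □

### 3.4 Step III: From Local to Global

**Lemma 3.4.** *If $f$ is balanced, there is a constant $C$ such that every pair $y,y'\in\mathbb R$ has a $C$-separator on $I$ that is a polynomial of degree less than $4N$.*

*Proof.* First let $y,y'\in f(I)$. For each breakpoint $a$, take $J_a$ and $G_a$ from Lemma 3.3. Fix smooth functions $\phi_a:I\to[0,1]$ with disjoint supports, such that $\phi_a$ is supported in $J_a$ and equals $1$ near $a$. Set
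$$G=\sum_a\phi_aG_a+\Big(1-\sum_a\phi_a\Big)\,2(f-y)^2.$$
Condition (4) is preserved by pointwise convex combinations, so $G$ is an $O(1)$-separator on $I$. The last term vanishes near every breakpoint. Hence $G\in C^\infty(I)$, and $\|G^{(4N)}\|_\infty\lesssim1$ uniformly in $y,y'$.

Apply Fact 2.1 to $G$ at the nodes $\xi_i$ of $y$ and the nodes $\xi_i'$ of $y'$, each taken twice. By Lemma 2.2, the resulting polynomial $p$ satisfies
$$|G(u)-p(u)|\lesssim\prod_i(u-\xi_i)^2\prod_i(u-\xi'_i)^2\lesssim\min\{(f(u)-y)^2,(f(u)-y')^2\}.$$
Thus $p$ is a $C'$-separator for a constant $C'\ge1$.

For general labels, let $\bar y,\bar y'$ be their nearest points in the interval $f(I)$, and let $p$ separate $(\bar y,\bar y')$. We have $(f-\bar y)^2+(y-\bar y)^2\le(f-y)^2$, and likewise for $y'$. Also,
$$(y-y')^2\le3\big[(y-\bar y)^2+(\bar y-\bar y')^2+(y'-\bar y')^2\big].$$
It follows that $3p+3(y-\bar y)^2$ is a $3C'$-separator of $(y,y')$. □

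*Proof of Theorem 1.3(a).* Let $p$ be the separator from Lemma 3.4, and set
$$q=\lambda p/C,\qquad q'=(1-\lambda)\big((y-y')^2-p\big)/C.$$
By (4), these are minorants for $y$ and $y'$. They satisfy (1) with $\alpha=C$. Condition (4) also gives $\sup_I|p|\lesssim R^2$. Hence $f$ has $(C,4N,O(R^2))$-certificates, and Lemma 3.2 applies. □

### 3.5 Smooth Activations

When $f$ is smooth, the same interpolation gives an arbitrarily small constant in front of the error.

**Lemma 3.5.** *Let $f\in C^\infty(I)$ be balanced and let $\delta>0$. There is $k$ such that, for every $t\in\mathbb R$, some polynomial $p_t$ of degree at most $k$ satisfies $|f-p_t|\le\delta\min\{1,(f-t)^2\}$ on $I$.*

*Proof.* Let $\zeta>0$. Apply the Weierstrass theorem to $f^{(2N)}$ and integrate, obtaining a polynomial $P$ with $\|(f-P)^{(2N)}\|_\infty\le\zeta$. For $t\in f(I)$, interpolate $f-P$ at the doubled nodes of $t$, and let $p_t$ be $P$ plus this interpolant. Its degree is bounded independently of $t$. Fact 2.1 and Lemma 2.2 give
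$$|f-p_t|\le\zeta c_0^{-2}(f-t)^2.$$
Since $|f-t|\le2\|f\|_\infty$, a sufficiently small $\zeta$ proves the claim for these $t$. For any other $t$, use $p_{\bar t}$, where $\bar t$ is the nearest point of $f(I)$. This works because $|f-\bar t|\le|f-t|$. □

*Proof of Theorem 1.4(a) and (b).* Given $y,y',\lambda$, let $t=(1-\lambda)y+\lambda y'$ and
$$q=\frac{(y-t)^2-2(y-t)(p_t-t)}{\alpha}.$$
Define $q'$ in the same way, with $y'$ in place of $y$. In $(1-\lambda)q+\lambda q'$, the terms containing $p_t-t$ cancel, and what remains is the right side of (1). Both polynomials have norm $O(R^2)$.

It remains to check that $q$ is a minorant; the argument for $q'$ is identical. With $a=y-t$ and $b=f(u)-t$,
$$\alpha q(u)\le a^2-2ab+2\delta|a|\min\{1,b^2\}.$$

For (b), take $\alpha=1$ and $\delta=1/(4R)$. Since $|a|\le2R$, the right side is at most $(a-b)^2=(y-f(u))^2$.

For (a), we may assume $\alpha=1+\delta$ with $\delta\le1/3$. Using $\min\{1,b^2\}\le|b|$,
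$$\begin{aligned}\alpha(a-b)^2-\alpha q(u)&\ge\delta a^2+(1+\delta)b^2-4\delta|ab|\\&=\delta(|a|-2|b|)^2+(1-3\delta)b^2\ \ge\ 0.\end{aligned}$$
Here $k$ does not depend on $R$. In both cases, Lemma 3.2 completes the proof. □

## 4 SQ HARDNESS

### 4.1 Basics on SQ Algorithms

An SQ algorithm (Kearns, 1998) submits functions $\phi(\mathbf x,y)$ with values in $[-1,1]$. For each one, it receives $\mathbf E_D[\phi]$ up to an adversarial error of at most $\tau$, the *tolerance*. Write $\chi_S(\mathbf z)=\prod_{i\in S}z_i$. We use the following form of the parity lower bound (Kearns, 1998; Blum et al., 1994). A proof is included in the supplementary material.

**Fact 4.1.** *Fix $\Phi:\{\pm1\}^m\to[-1,1]^n$, labels $y_0\ne y_1$, and $\beta>0$. Let $D_S$ be the law of $(\Phi(\mathbf z),y)$, where $\mathbf z$ is uniform, $y=y_1$ if $\chi_S(\mathbf z)=1$, and $y=y_0$ otherwise. Suppose that, on every $D_S$ with $|S|=K$, an algorithm making $T$ queries of tolerance $\tau$ has loss below $(1-\beta)(y_1-y_0)^2/4$ with probability at least $9/10$. Then*
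$$T/\tau^2+4/\beta^2\ge\tfrac9{10}\tbinom mK.$$

### 4.2 Formal Theorem and Proof Overview

In place of a limit at infinity, we use a short step across which $f$ changes about as much as it does on a long adjacent interval.

**Definition 4.2.** Let $M,C\ge1$. A pair $(u_0,s)$ of reals is an *$(M,C)$-plateau* if its *height* $\Delta=|f(u_0+s)-f(u_0)|$ is positive and
$$|f(u_0+sv)-f(u_0)|\le C\Delta\qquad\text{for all }v\in[-M,1].$$
Its *weight* is $|u_0|+M|s|$. Its *labels* are $y_0=f(u_0)$ and $y_1=f(u_0+s)$.

**Theorem 4.3.** *For all $\alpha,C,c\ge1$ there is $M$ with the following property. Suppose $f$ has an $(M,C)$-plateau of weight at most $W$. Then, for large $n$, no algorithm making $n^c$ queries of tolerance $n^{-c}$ achieves loss $\alpha\cdot\mathrm{OPT}_1+\Delta^2/32$ with probability $9/10$ on every distribution over $\{\pm1\}^n\times\{y_0,y_1\}$.*

**Proof Overview.** The SQ lower bounds are obtained in three steps.

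- **Finding a plateau.** An unbalanced activation has plateaus with arbitrarily large $M$ inside $I$.
- **Truncating XOR.** A polynomial of degree $O(\sqrt K)$ computes a $K$-parity on most inputs and always takes values in $[-M,1]$.
- **Placing the polynomial on the plateau.** The correct values of the polynomial produce the two labels. Its rare incorrect values cost only $O(\Delta^2)$ each.

### 4.3 Step I: Finding a Plateau

**Lemma 4.4.** *Let $f$ be piecewise smooth, nonconstant and not balanced. For every $M\ge1$, it has an $(M,3)$-plateau of weight at most $W$.*

*Proof.* The statement is invariant under $u\mapsto-u$, so in each case we may choose the orientation.

*Case I: $f$ is constant on a nontrivial interval.* A maximal such interval has an endpoint $a$ in the interior of $I$, say its right endpoint. For small $\rho>0$, we have $|a|+M\rho\le W$, and $f$ is constant on $[a-M\rho,a]$ but not on $[a,a+\rho]$. Take $u_0=a$, and let $a+s$ maximize $|f-f(a)|$ on $[a,a+\rho]$.

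*Case II: Case I fails, and some order is infinite.* Suppose it is the right order at $a$. Let $\omega(\rho)=\max_{[a,a+\rho]}|f-f(a)|$. Then $\omega(\rho)>0$, and $\omega(\rho)=O(\rho^j)$ for every $j$ by Taylor's theorem.

Put $\mu=1+1/M$. There are arbitrarily small $\rho$ with $\omega(\mu\rho)>2\omega(\rho)$. Otherwise some $\rho_0$ would satisfy $\omega(\mu^{-i}\rho_0)\ge2^{-i}\omega(\rho_0)$ for all $i$, contradicting the Taylor bound when $\mu^j>2$.

Choose such a $\rho$ with $a+2\rho\le W$. Let $u_0=a+\rho$, and let $u_0+s$ attain $\omega(\mu\rho)$. Then $0<s\le\rho/M$, so $[u_0-Ms,u_0+Ms]\subset I$ and the weight is at most $W$. For $v\in[-M,1]$, the point $u_0+sv$ lies in $[a,a+\mu\rho]$. Hence
$$|f(u_0+sv)-f(u_0)|\le\omega(\mu\rho)+\omega(\rho)\le3\big(\omega(\mu\rho)-\omega(\rho)\big)\le3\Delta.$$

*Case III: all orders are finite.* At some interior point $a$ the orders differ, say $r_->r_+$. Take $u_0=a$ and a small $s>0$. Then $f$ is monotone on $[a,a+s]$ and $\Delta\asymp s^{r_+}$. On $[a-Ms,a]$ we have $|f-f(a)|\lesssim(Ms)^{r_-}$. For sufficiently small $s$, this is at most $\Delta$ and the weight is at most $W$. □

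### 4.4 Step II: Truncating XOR

We recall the approximation of parity on the middle layers of the cube (Aspnes et al., 1994). For $\mathbf z\in\{\pm1\}^K$, the sum $\sum_iz_i$ takes at most $d+1$ values in $[-d,d]$, and it determines the parity. Interpolation in this sum gives a polynomial $g$ of degree at most $d$ with
$$g(\mathbf z)=\prod_iz_i\qquad\text{whenever }\Big|\sum_iz_i\Big|\le d.\tag{7}$$
By Hoeffding's inequality, a uniform $\mathbf z$ violates this condition with probability at most $2e^{-d^2/(2K)}$.

### 4.5 Step III: Placing the Polynomial on the Plateau

*Proof of Theorem 4.3.* Choose $A$ with $2e^{-A^2/2}(C+1)^2\le1/(32\alpha)$. Let $d=\lceil A\sqrt K\rceil$, where the constant $K$ is large enough that $K/(2d)>3c$. Let $p$ be the multilinear form of $1-(1-g)^2/4$, and put $M=\max\{1,\|p\|_1\}$.

The polynomial $p$ has degree at most $2d$, and its values on the cube lie in $[-M,1]$. Under the condition in (7), it equals $1$ if the parity is $1$, and $0$ otherwise.

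Let $m=\lfloor n^{1/(2d)}\rfloor-1$. Let $\Phi(\mathbf z)$ list the multilinear monomials of degree at most $2d$ in $m$ variables, padded with ones to length $n$. For $|S|=K$, the function $u_0+s\,p(\mathbf z_S)$ equals $\langle\mathbf w,\Phi(\mathbf z)\rangle$ for some $\mathbf w$ with
$$\|\mathbf w\|_1\le|u_0|+M|s|\le W.$$
On $D_S$, this neuron is exact whenever $|\sum_{i\in S}z_i|\le d$. Elsewhere its error is at most $(C+1)\Delta$. Thus $\mathrm{OPT}_1\le\Delta^2/(32\alpha)$, and the algorithm would achieve loss at most $\Delta^2/16$.

Fact 4.1 with $\beta=1/2$ now gives $n^{3c}+16=\Omega(n^{K/(2d)})$, which fails for large $n$. □

*Proof of Theorem 1.4(c).* If $f$ is a polynomial, use $p_t=f$ and $\alpha=1$ in Section 3.5. The degree is then independent of $R$.

Otherwise, fix any $K$. The derivative $f^{(K)}$ is nonzero throughout some interval $[u_0-Ks,u_0+Ks]\subset I$ with $s>0$. For $|S|=K$,
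$$\gamma:=\mathbf E\Big[f\Big(u_0+s\sum_{i\in S}z_i\Big)\chi_S(\mathbf z)\Big]=2^{-K}\int_{[-s,s]^K}f^{(K)}\Big(u_0+\sum_iv_i\Big)\,d\mathbf v\ne0.$$
We turn this correlation into hardness, as Goel et al. (2019) did for the ReLU. Take $\mathbf x=(1,\mathbf z)$ and $y=R\,\mathrm{sign}(\gamma)\chi_S(\mathbf z)$. For a sufficiently large constant $R$,
$$\mathrm{OPT}_1\le R^2-2R|\gamma|+\|f\|_\infty^2\le R^2-3.$$
A $1$-approximate learner with $\epsilon=1$ therefore has loss below $R^2-1$. Fact 4.1 with $\beta=R^{-2}$ gives $T/\tau^2=\Omega(n^K)$. Since $K$ was arbitrary, no polynomial bound is possible. □

## 5 COMPUTATIONAL HARDNESS

### 5.1 Additional Background

A $K$-XOR clause consists of $K$ literals and a target sign. It is satisfied when the product of the literals equals the target. In a random formula, all literals and targets are independent and uniform. The following is the assumption of Daniely (2016), stated as Assumption 4.3 by Diakonikolas et al. (2022).

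**Assumption 5.1.** *For some $b>0$ and $\eta\in(0,1/2)$, the following holds for every large constant $K$. On $K$-XOR formulas with $m$ variables and $\lceil m^{b\sqrt K\log K}\rceil$ clauses, no polynomial-time randomized algorithm does both of the following with probability at least $3/4$:*

- *(YES Case) accept any given formula in which some assignment satisfies a $1-\eta$ fraction of the clauses;*
- *(NO Case) reject a random formula.*

### 5.2 Ruling Out Efficient Learners

**Theorem 5.2.** *Under Assumption 5.1, for all $\alpha,C,c\ge1$ there is $M$ with the following property. Suppose $f$ has an $(M,C)$-plateau of weight at most $W$. Then no learner running in time $O(n^c)$ achieves loss $\alpha\cdot\mathrm{OPT}+\Delta^2/32$ with probability $9/10$ on every distribution over $\{-1,0,1\}^n\times\{y_0,y_1\}$.*

*Proof.* As in the earlier reductions, we take a majority over several clauses. Choose an odd $L$, and then $A$, such that
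$$\big(e^{-2(1/2-\eta)^2L}+4Le^{-A^2/2}\big)(C+1)^2\le\frac1{32\alpha}.\tag{8}$$
Let $d=\lceil A\sqrt K\rceil$. Fix $K$ large enough for Assumption 5.1 and for $b\sqrt K\log K>4cLd$. On $L$ blocks of $K$ signs, let $p$ be the multilinear form of
$$1-\tfrac14\Big(1-\mathrm{MAJ}\big(g(\mathbf z^1),\dots,g(\mathbf z^L)\big)\Big)^2,$$
where $\mathrm{MAJ}$ is the multilinear extension of majority. Put $M=\max\{1,\|p\|_1\}$. Then $p$ has degree at most $2Ld$, and its values on the cube lie in $[-M,1]$.

*The distribution.* Encode a literal by a signed standard basis vector $\ell\in\mathbb R^m$. Its value under an assignment $\mathbf z$ is then $\langle\mathbf z,\ell\rangle$. Given a formula, generate an example as follows.

1. Draw a uniform sign $\sigma$. Set $y=y_1$ if $\sigma=1$, and $y=y_0$ otherwise.
2. Draw $L$ clauses of the formula independently and uniformly.
3. In each drawn clause, negate a subset $V$ of the literals. Choose $V$ uniformly, subject to $(-1)^{|V|}$ times the target being $\sigma$.
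4. Let $\ell_1,\dots,\ell_{LK}$ be the resulting literals. Let $\mathbf x$ concatenate the tensors $\bigotimes_{i\in E}\ell_i$ over all $E\subseteq[LK]$ with $|E|\le2Ld$.

The dimension is $n\le2^{LK}m^{2Ld}$. Run the learner on this distribution, and clip its output to the interval between $y_0$ and $y_1$. Estimate its loss on a large constant number of fresh examples, and accept if the estimate is below $\Delta^2/8$.

*YES case.* Let $\mathbf z$ satisfy a $1-\eta$ fraction of the clauses. Give block $E$ the weights $s\,\widehat p(E)\,\mathbf z^{\otimes|E|}$, where $\widehat p(E)$ is the corresponding coefficient of $p$. Add $u_0$ to the weight of the empty block. The preactivation is $u_0+sp$, with $p$ evaluated on the values of the literals. The preactivation and each weight are at most $|u_0|+M|s|\le W$ in absolute value, so this vector is admissible.

Given $\sigma$ and the drawn clauses, each block of literal values is uniform on one parity class of $\{\pm1\}^K$. It therefore violates the condition in (7) with probability at most $4e^{-A^2/2}$. Its parity equals $\sigma$ if the clause is satisfied. A majority of the drawn clauses are satisfied except with probability $e^{-2(1/2-\eta)^2L}$.

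Outside these failure events, the neuron outputs $y$ exactly. On them, its error is at most $(C+1)\Delta$. By (8), $\mathrm{OPT}\le\Delta^2/(32\alpha)$. The learner thus has loss at most $\Delta^2/16$ with probability $9/10$. By Hoeffding's inequality, we accept with probability at least $3/4$.

*NO case.* In total we draw $O(m^{2cLd})$ clause indices. By the choice of $K$, they are distinct with probability $1-o(1)$. Conditioned on distinct indices, the drawn literals are independent and uniform, and the negations preserve this. The examples are therefore independent, with uniform labels independent of $\mathbf x$. Every hypothesis then has expected loss at least $\Delta^2/4$ on each test example. We reject with probability at least $3/4$, contradicting Assumption 5.1. □

*Proof of Theorem 1.3(b).* Suppose a learner has complexity $(n/\epsilon)^{c-1}$ for some constant $c$. Take $M$ from Theorem 4.3 or Theorem 5.2, with $C=3$. Lemma 4.4 supplies the required plateau. Its height $\Delta$ is independent of $n$, so at $\epsilon=\Delta^2/32$ the learner's complexity is $o(n^c)$. This contradicts the respective theorem. □

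*Proof of Theorem 1.5.* By reflection, assume that $f$ has a finite limit at $-\infty$. Choose $u_0$ and $s>0$ with $f(u_0+s)\ne f(u_0)$. Since $f$ is bounded on $(-\infty,u_0+s]$, this pair is an $(M,C)$-plateau for every $M$, with a single constant $C$. For each fixed $M$, its weight is at most $W(n)$ once $n$ is large. Apply Theorems 4.3 and 5.2 as above. □

## 6 Conclusions and Further Work

For bounded weights and continuous piecewise smooth activations, constant-factor learnability is decided by comparing left and right orders. For $C^\infty$ activations with labels in a fixed interval containing $f(I)$, there is no intermediate case: either the factor 1 is achievable, or every constant factor is hard.

Several questions remain. We do not determine the best factor at a corner, even for the leaky ReLU. Our algorithms apply to Euclidean balls of constant radius, but our lower bounds do not, because our hard instances have Euclidean norms that grow with the dimension. Finally, a characterization for polynomially large weights would also have to account for the growth of $f$ at infinity.

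## Supplementary Material

### A Proof of Lemma 2.2

We first prove a local statement. Let $g$ be $C^\infty$ on a closed interval $J$, with $|g^{(r)}|\ge\beta>0$ throughout $J$. Then there are $\xi_1,\dots,\xi_r\in J$ such that
$$|g(u)|\ge\frac{\beta}{2^r\,r!}\prod_{i=1}^r|u-\xi_i|\qquad(u\in J).\tag{9}$$

The case $r=0$ is immediate. For $r\ge1$, let $\xi_r$ minimize $|g|$ on $J$, and set
$$g_1(u)=\int_0^1g'\big(\xi_r+v(u-\xi_r)\big)\,dv.$$
Then $|u-\xi_r|\,|g_1(u)|=|g(u)-g(\xi_r)|\le2|g(u)|$. Since $g^{(r)}$ has constant sign,
$$|g_1^{(r-1)}(u)|=\Big|\int_0^1v^{r-1}g^{(r)}\big(\xi_r+v(u-\xi_r)\big)\,dv\Big|\ge\beta/r.$$
The induction hypothesis for $g_1$ gives (9).

All orders of $f$ are finite. Each point of $I$ therefore has one-sided closed neighborhoods on which $f$ is smooth and some derivative of positive order is bounded away from zero. By compactness, finitely many such intervals $J_j$, with orders $r_j$, cover $I$.

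Apply (9) to $f-t$ on each $J_j$. The constants do not depend on $t$, because $r_j\ge1$. Collect all $N=\sum_jr_j$ nodes. For $u\in J_j$, each node from another interval contributes a factor of at most $2W$ to the product. These factors are absorbed into $c_0$. □

### B Proof of Fact 4.1

Let $D_0$ have the same marginal as the $D_S$, with an independent uniform label in $\{y_0,y_1\}$. Fix the algorithm's random choices, and answer every query with its expectation under $D_0$.

For a query $\phi$, put $\psi(\mathbf z)=\big(\phi(\Phi(\mathbf z),y_1)-\phi(\Phi(\mathbf z),y_0)\big)/2$. Then $|\psi|\le1$ and
$$\mathbf E_{D_S}[\phi]-\mathbf E_{D_0}[\phi]=\widehat\psi(S).$$
By Parseval's identity, all $T$ answers are valid for all but $T/\tau^2$ sets $S$.

Clipping the output $h$ to the interval between the labels can only reduce its loss. After clipping, write
$$h(\Phi(\mathbf z))=\frac{y_0+y_1}2+\frac{y_1-y_0}2\,h_0(\mathbf z),\qquad|h_0|\le1.$$
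Its loss on $D_S$ is at least $(1-2\widehat{h_0}(S))(y_1-y_0)^2/4$. By Parseval's identity again, $\widehat{h_0}(S)>\beta/2$ for at most $4/\beta^2$ sets.

Now use the oracle for $D_S$ that returns the $D_0$ answer whenever that answer is valid. For each setting of its random choices, the algorithm succeeds on at most $T/\tau^2+4/\beta^2$ sets. Averaging over these choices proves the claim. □
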